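# A Sharp Theorem of the Alternative for Quasiconvex Polynomials

Claude

*Autonomous unpublished manuscript*

The zero duality gap theorem of Flores-Bazán and Hadjisavvas for quasiconvex programs assumes that the closure of $F(C)+\mathbb R^{1+m}_+$ is convex. We determine what remains without this assumption when the $m+1$ components of $F$ are polynomials, nonnegative and quasiconvex on a convex set $C\subseteq\mathbb R^n$. We prove a theorem of the alternative with an explicit set of multipliers, and construct examples showing that none of them can be lowered. For degree at most $d$, the least factor that always dilates the convex hull of $F(C)+\mathbb R^{1+m}_+$ into the closure of this set is $N\omega_d(1/N)$. Here $N=\min\{m,n\}+1$, and $\omega_d$ is the largest eigenvalue of an explicit matrix. For quadratic functions the factor is $2-1/N$. Sharp estimates for the Lagrangian dual and a centerpoint theorem follow.

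*Keywords:* Quasiconvexity, theorem of the alternative, duality gap, joint range, quadratic optimization.

*2020 Mathematics Subject Classification:* 90C26, 90C46, 41A17.

## 1. Introduction

Lagrangian duality replaces the image of a minimization problem by its closed convex hull. A duality gap can therefore come from lack of closedness or from lack of convexity. For an objective $g_0$, constraint functions $g_1,\dots,g_m$ and a convex set $C\subseteq\mathbb R^n$, the image in question is
$$\mathcal F\doteq F(C)+\mathbb R_+^{1+m},\qquad F\doteq(g_0,\dots,g_m).$$

Flores-Bazán and Hadjisavvas [6], continuing [5], treat closedness by means of the zero-scale asymptotic function, which records the largest jump of a function in a given direction. They consider closed $C$ and lsc quasiconvex functions in a class $\mathcal C$, whose members are nonincreasing or tend to $+\infty$ along each ray. They assume that the optimal value is finite and that the cone $R_0$ of directions in $C^\infty$ where all the zero-scale functions vanish is a subspace. Then the value function is lsc at the given right-hand side, and $F(C)$ is closed if $F$ is continuous [6, Theorem 5.2]. To conclude that there is no gap, they assume in addition that $\overline{\mathcal F}$ is convex. They also point to quasiconvex quadratic constraints as a possible continuation.

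Conditions for convexity of the image, or for an exact theorem of the alternative, have been widely studied; see [6, Remark 5.3] and [7, 8, 11, 13]. Quantitative substitutes are known for separable problems [1] and for positive definite quadratic forms [2]. For nonnegative quasiconvex functions, Helly's theorem gives
$$N\cdot\overline{\operatorname{co}}\,\mathcal F\subseteq\overline{\mathcal F},\qquad N\doteq\min\{m,n\}+1. \tag{1}$$
We know of no better published factor for polynomial data, even in degree two.

In this paper we find the exact factor for polynomials that are nonnegative and quasiconvex on $C$. As in [6], we work with jumps rather than slopes, but we ask how early along a segment a jump can occur. Set
$$\omega_d(t)\doteq\max\{p(t):\ \deg p\le d,\ p\text{ nondecreasing on }[0,1],\ p(0)=0,\ p(1)=1\}. \tag{2}$$
Our main result states that if $\deg g_i\le d_i$ and $\max_i g_i\ge1$ on $C$, then
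$$\sum_{i=0}^m\omega_{d_i}(s_i)\,g_i\ge1\quad\text{on }C$$
for some probability vector $s$ with at most $n+1$ nonzero entries. For every such $s$ we construct a system that admits no smaller multipliers. When all degrees are at most $d$, it follows that the best factor in (1) is $N\omega_d(1/N)$. The programs attaining this factor can be made to satisfy every assumption of [6, Theorem 5.2] except the convexity of $\overline{\mathcal F}$.

Section 2 fixes the notation. Section 3 studies $\omega_d$ and proves that it is concave. Section 4 contains the theorem of the alternative and the extremal examples. Section 5 derives the consequences for $\mathcal F$ and for duality, and Section 6 makes them explicit for quadratic functions.

## 2. Notation and basic definitions

Throughout, $m,n\ge1$, $J_0\doteq\{0,\dots,m\}$, and $a^+\doteq\max\{a,0\}$. Inequalities between vectors are componentwise. We set
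$$\Sigma\doteq\Big\{s\in\mathbb R_+^{1+m}:\ \sum_i s_i=1,\ s\text{ has at most }n+1\text{ nonzero entries}\Big\}.$$

A function is *quasiconvex on $C$* if its sublevel sets in $C$ are convex. Given positive integers $d_0,\dots,d_m$, we call $(C,F)$ an *admissible system* if $C\subseteq\mathbb R^n$ is nonempty and convex, and each $g_i$ is a polynomial of degree at most $d_i$ that is nonnegative and quasiconvex on $C$. Functions bounded from below on $C$ can be made nonnegative by adding constants.

For $b\in\mathbb R^m$, the primal and dual values are
$$\psi(b)\doteq\inf\{g_0(x):x\in C,\ g_i(x)\le b_i,\ i=1,\dots,m\},$$
$$\nu(b)\doteq\sup_{\lambda\in\mathbb R^m_+}\ \inf_{x\in C}\Big\{g_0(x)+\sum_{i=1}^m\lambda_i(g_i(x)-b_i)\Big\}.$$
If $g_0$ is bounded from below on $C$, then
$$\nu(b)\le a_0\iff(a_0,b)\in\overline{\operatorname{co}}\,\mathcal F. \tag{3}$$
The implication from right to left is immediate. If $(a_0,b)\notin\overline{\operatorname{co}}\,\mathcal F$, separation gives $\lambda\in\mathbb R_+^{1+m}$ such that $\lambda_0(g_0-a_0)+\sum_{i\ge1}\lambda_i(g_i-b_i)$ has positive infimum on $C$. This persists when $\lambda_0$ is slightly increased, and division by $\lambda_0$ gives $\nu(b)>a_0$.

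## 3. The jump modulus

**Definition 3.1.** A *modulus* is a continuous concave function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. A function $g:C\to\mathbb R$ *has jump modulus* $\omega$ if
$$g((1-t)x+ty)-g(x)\le\omega(t)\,(g(y)-g(x))^+\qquad\forall x,y\in C,\ \forall t\in[0,1]. \tag{4}$$

Every modulus is nondecreasing and satisfies $\omega(t)\ge t$. Property (4) implies quasiconvexity and is preserved under multiplication by nonnegative constants. Convex functions satisfy it with $\omega(t)=t$.

### 3.1. The extremal polynomials

Let $\mathcal P_d$ be the cone of real polynomials of degree at most $d-1$ that are nonnegative on $[0,1]$. Then (2) reads
$$\omega_d(t)=\max\Big\{\int_0^tq:\ q\in\mathcal P_d,\ \int_0^1q=1\Big\}. \tag{5}$$
The maximum is over a compact set of polynomials, so $\omega_d$ is Lipschitz. Also, $t\le\omega_d(t)<1$ for $t\in\,]0,1[$. We write
$$d-1=2k+\varepsilon,\qquad\varepsilon\in\{0,1\},\qquad w(\theta)\doteq(1-\theta)^\varepsilon.$$

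Concentration problems for squares of polynomials, and the associated differential equations, were studied by Gilbert and Slepian [9]. Equation (6) below is an equilibrium condition of Stieltjes type [14, Chapter VI]. We derive it directly.

**Lemma 3.2.** *Let $t\in\,]0,1[$. Every maximizer in (5) has the form $q=c\,w\prod_{j=1}^k(\theta-z_j)^2$, where $c>0$, $t<z_1<\dots<z_k<1$, and*
$$1+\frac1{1-t/z_j}+\frac{1+\varepsilon}{1-1/z_j}+\sum_{i\ne j}\frac2{1-z_i/z_j}=0,\qquad j=1,\dots,k. \tag{6}$$

**Proof.** Set $L(u)\doteq\int_0^tu-\omega_d(t)\int_0^1u$. Then $L\le0$ on $\mathcal P_d$, and $L$ vanishes at every maximizer. If a nonzero polynomial $u$ is nonnegative on $[0,1]$, then
$$L((t-\theta)u)=(1-\omega_d(t))\int_0^t(t-\theta)u+\omega_d(t)\int_t^1(\theta-t)u>0.$$

Take any nonzero $q\in\mathcal P_d$ with $L(q)=0$. Let $u$ be the product of the factors $z-\theta$ over the zeros $z\in[t,1]$ of $q$, counted with multiplicity. Zeros in $[t,1[$ have even multiplicity, so $u\ge0$ on $[0,1]$. The polynomial $q/u$ is nonnegative on $[0,1]$ and positive on $[t,1]$. If $\deg u\le d-2$, then $q+\eta(t-\theta)u\in\mathcal P_d$ for small $\eta>0$. Since $L$ is positive at this polynomial, that is impossible.

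Hence $\deg u=d-1$, and
$$q=c\,w\,r^2,\qquad r=\prod_{j=1}^k(\theta-z_j),\qquad z_j\in[t,1].$$
In particular, $L$ is negative at every nonzero element of $\mathcal P_d$ of degree less than $d-1$.

The quadratic form $v\mapsto L(wv^2)$ is negative semidefinite on polynomials of degree at most $k$, and it vanishes at $r$. Thus $L(wrv)=0$ whenever $\deg v\le k$. Put $r_j\doteq r/(\theta-z_j)$. Division by $\theta-z_j$ gives
$$L(wr_jv)=v(z_j)\,L(wr_j)\qquad\text{if }\deg v\le k+1. \tag{7}$$
For $v=r_j$ the left-hand side is negative. So $L(wr_j)\ne0$ and $r_j(z_j)\ne0$, and the $z_j$ are distinct.

Now let $\Pi\doteq\theta(\theta-t)(\theta-1)$. We have $(\Pi wr_j^2)'=wr_jv$, where
$$v=\big(\Pi'+\varepsilon\theta(\theta-t)\big)r_j+2\Pi r_j',\qquad\deg v\le k+1.$$
Since $\Pi$ vanishes at $0$, $t$ and $1$, we get $L(wr_jv)=0$, and (7) yields $v(z_j)=0$. The polynomial $\Pi'+\varepsilon\theta(\theta-t)$ is nonzero at $t$ and at $1$, so $z_j\notin\{t,1\}$. Multiplying $v(z_j)=0$ by $z_j/(\Pi(z_j)r_j(z_j))$ gives (6). $\square$

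For each $t\in\,]0,1[$ we fix a maximizer $q_t$ and set $p_{d,t}(\theta)\doteq\int_0^\theta q_t$. We also set $p_{d,1}(\theta)\doteq\theta$. Thus
$$p_{d,t}(0)=0,\qquad p_{d,t}(t)=\omega_d(t),\qquad p_{d,t}(1)=1.$$
These polynomials are strictly increasing on $[0,1]$, and on all of $\mathbb R$ when $d$ is odd.

### 3.2. Basic properties

**Proposition 3.3.** *The following assertions hold.*

(a) *$\omega_d$ is concave, and hence a modulus.*

(b) *A polynomial of degree at most $d$ that is quasiconvex on $C$ has jump modulus $\omega_d$ on $C$.*

(c) *If $d$ is even, a polynomial of degree at most $d$ that is quasiconvex on $\mathbb R^n$ has jump modulus $\omega_{d-1}$.*

**Proof.** (a): Let $0<t<\tilde t<1$, and let $z_j$ and $\tilde z_j$ be the corresponding zeros in Lemma 3.2. We claim that
$$\tilde z_j/\tilde t\le z_j/t\qquad\forall j. \tag{8}$$
If not, choose $j$ maximizing $\tilde z_j/z_j$, so that this ratio exceeds $\tilde t/t>1$. Then
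$$\frac{\tilde t}{\tilde z_j}<\frac t{z_j},\qquad\frac1{\tilde z_j}<\frac1{z_j},\qquad\frac{\tilde z_i}{\tilde z_j}\le\frac{z_i}{z_j}\quad(i\ne j).$$
In each inequality both terms lie on the same side of $1$, and $y\mapsto1/(1-y)$ is strictly increasing on each side. Thus (6) cannot hold for both $t$ and $\tilde t$. This proves (8).

For $\theta\in[0,1]$,
$$\frac{q_t(t\theta)}{q_t(t)}=\Big(1+\frac{1-\theta}{1/t-1}\Big)^{\varepsilon}\prod_{j=1}^k\Big(1+\frac{1-\theta}{z_j/t-1}\Big)^2.$$
By (8), this is nondecreasing in $t$. Integrating over $\theta$ shows that
$$E(t)\doteq\frac{\omega_d(t)}{t\,q_t(t)}$$
is positive and nondecreasing. On the other hand, $q_{\tilde t}$ is nonincreasing on $[0,\tilde t]$, so
$$\frac{\omega_d(t)}t\ge\frac1t\int_0^tq_{\tilde t}\ge\frac{\omega_d(\tilde t)}{\tilde t}.$$
Therefore $q_t(t)=(\omega_d(t)/t)/E(t)$ is nonincreasing.

Finally, $\omega_d-p_{d,t}$ is nonnegative on $[0,1]$ and vanishes at $t$. Hence $\omega_d'(t)=q_t(t)$ wherever the derivative exists. As $\omega_d$ is Lipschitz, it is concave.

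(b): Let $u(\theta)\doteq g((1-\theta)x+\theta y)$. It suffices to consider $t\in\,]0,1[$ with $u(t)>u(0)$. Let $c$ be the last point of $[0,t]$ where $u(c)=u(0)$. Then $u>u(c)$ on $]c,t]$, and by quasiconvexity also on $[t,1]$. For $c<\theta<\theta'\le1$, the inequality $u(\theta)\le\max\{u(c),u(\theta')\}$ now gives $u(\theta)\le u(\theta')$. Thus
$$p(\theta)\doteq\frac{u(c+(1-c)\theta)-u(c)}{u(1)-u(c)}$$
is feasible in (2), and
$$\frac{u(t)-u(0)}{u(1)-u(0)}=p\Big(\frac{t-c}{1-c}\Big)\le p(t)\le\omega_d(t).$$

(c): The polynomial $p$ above is now quasiconvex on $\mathbb R$, and we need $p(t)\le\omega_{d-1}(t)$. This is clear if $\deg p<d$. Otherwise $p'$ has odd degree and never changes sign from positive to negative. So $p'=(\theta-c_0)S$ with $c_0\le0$ and $S\in\mathcal P_{d-1}$. Put $\gamma\doteq\int_0^tS/\int_0^1S\le\omega_{d-1}(t)$. Since $\int_0^1(\mathbf 1_{[0,t]}-\gamma)S=0$,
$$p(t)-\gamma=\int_0^1(\mathbf 1_{[0,t]}-\gamma)(\theta-c_0)S=\int_0^1(\mathbf 1_{[0,t]}-\gamma)(\theta-t)S\le0.\qquad\square$$

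**Remark 3.4.** (i) Let $\varphi_0,\dots,\varphi_k$ be the orthonormal polynomials for the weight $w$ on $[0,1]$. By Lemma 3.2, $\omega_d(t)$ is the largest eigenvalue of the matrix $\big(\int_0^t\varphi_i\varphi_jw\big)_{i,j=0}^k$. In particular,
$$\omega_1(t)=t,\qquad\omega_2(t)=2t-t^2,\qquad\omega_3(t)=2t-3t^2+2t^3+2t(1-t)\sqrt{1-t+t^2}.$$

(ii) Put $\kappa_d\doteq\lfloor(d+1)^2/4\rfloor$. Bernstein's inequality for monotone polynomials [3] states that every $q$ feasible in (5) satisfies $q\le\kappa_d$ on $[0,1]$, and that $q(0)=\kappa_d$ for one of them. For the latter, Markov's inequality gives $|q'|\le2(d-1)^2\kappa_d\le8\kappa_d^2$. Hence $\kappa_dt-4\kappa_d^2t^2\le\omega_d(t)\le\kappa_dt$. Using the lower bound up to $t=1/(8\kappa_d)$ and monotonicity afterwards, we obtain
$$\tfrac1{16}\min\{1,\kappa_dt\}\le\omega_d(t)\le\min\{1,\kappa_dt\}. \tag{9}$$

## 4. A theorem of the alternative

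### 4.1. Existence of multipliers

When every $\omega_i(t)=t$, the next result is the theorem of Fan, Glicksberg and Hoffman [4] for continuous nonnegative convex functions. In the general case we use truncated affine minorants, selected by a fixed point argument.

**Theorem 4.1.** *Let $C\subseteq\mathbb R^n$ be nonempty and convex. For $i\in J_0$, let $g_i:C\to\mathbb R_+$ be continuous with jump modulus $\omega_i$. If $\max_ig_i\ge1$ on $C$, then there exists $s\in\Sigma$ such that*
$$\sum_{i\in J_0}\omega_i(s_i)\,g_i(x)\ge1\qquad\forall x\in C. \tag{10}$$

**Proof.** *Step 1: separation.* Since $\Sigma$ is compact, it suffices to prove (10) on each finite subset of $C$, with $(1+\delta)g_i$ in place of $g_i$, for each $\delta>0$. Passing to the convex hull of that subset, we may assume that $C$ is compact and that $\max_ig_i>1$ on $C$.

The compact convex sets $A_i\doteq\{x\in C:g_i(x)\le1\}$ then have empty intersection. If one of them is empty, the corresponding unit vector $s$ satisfies (10). Otherwise, Helly's theorem provides $I\subseteq J_0$ with $|I|\le n+1$ and $\bigcap_{i\in I}A_i=\emptyset$.

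Strict separation of $\prod_{i\in I}A_i$ from the diagonal of $(\mathbb R^n)^I$ gives vectors $a_i$ with $\sum_{i\in I}a_i=0$ and $\sum_{i\in I}\max_{x\in A_i}a_i^\top x<0$. After subtracting constants with zero sum and rescaling, we obtain affine functions $\ell_i$ such that
$$\sum_{i\in I}\ell_i\equiv0,\qquad\ell_i\le-1\ \text{ on }A_i. \tag{11}$$
In particular, $g_i>1$ at the points of $C$ where $\ell_i\ge0$.

*Step 2: truncated minorants.* For $i\in I$, $(\sigma,\tau)\in[0,1]^2$ and $x\in C$, define
$$D_i(x;\sigma,\tau)\doteq\big(\min\{1,\sigma+\tau\ell_i(x)\}-\omega_i(\sigma)g_i(x)\big)^+.$$
Let $P_i(\sigma,\tau)$ and $Q_i(\sigma,\tau)$ be its maxima over $C\cap\{\ell_i\ge0\}$ and $C\cap\{\ell_i\le0\}$, respectively, a maximum over the empty set being $0$. Both are continuous functions.

Since $\omega_i(\sigma)\ge\sigma$, we have $D_i=0$ whenever $g_i(x)\ge1$ and $\tau\ell_i(x)\le0$. Since $g_i\ge0$, we also have $D_i=0$ whenever $\sigma+\tau\ell_i(x)\le0$. Together with (11), these facts show that $D_i$ vanishes where $\ell_i=0$, and that
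$$P_i(\sigma,0)=0,\qquad Q_i(\sigma,1)=0,\qquad Q_i(0,\tau)=0. \tag{12}$$

We claim that
$$P_i(\sigma,\tau)\,Q_i(\sigma,\tau)=0. \tag{13}$$
Suppose not, and omit the index $i$. There are $x,y\in C$ with $\ell(x)<0<\ell(y)$ and
$$\omega(\sigma)g(x)<\beta_1\doteq\sigma+\tau\ell(x),\qquad\omega(\sigma)g(y)<\beta_2\doteq\min\{1,\sigma+\tau\ell(y)\}.$$
Here $0<\beta_1\le\beta_2\le1$. Choose $z=(1-t)x+ty$ with $\ell(z)=0$. Then $g(z)\ge1$ and $\beta_1+t(\beta_2-\beta_1)\le\sigma$. By (4) for the function $\omega(\sigma)g$, and by concavity,
$$\begin{aligned}
\omega(\sigma)\le\omega(\sigma)g(z)&<\beta_1+(\beta_2-\beta_1)\omega(t)\\
&=\beta_1\omega(1)+(\beta_2-\beta_1)\omega(t)+(1-\beta_2)\omega(0)\\
&\le\omega\big(\beta_1+t(\beta_2-\beta_1)\big)\le\omega(\sigma).
\end{aligned}$$
This contradiction proves (13).

*Step 3: choice of the parameters.* Let $\Delta$ be the unit simplex of $\mathbb R^I$. For $(s,\tau)\in\Delta\times[0,1]$, put
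$$\phi_i\doteq P_i(s_i,\tau)-Q_i(s_i,\tau),\qquad M\doteq\max_{i\in I}\phi_i.$$
By Brouwer's theorem, the map
$$(s,\tau)\mapsto\big(\operatorname{proj}_\Delta(s+\phi),\ \operatorname{proj}_{[0,1]}(\tau-M)\big)$$
has a fixed point $(s,\tau)$. At this point $\phi^\top(s'-s)\le0$ for all $s'\in\Delta$, so $\phi_i=M$ whenever $s_i>0$.

If $M>0$, then $\tau=0$, and (12) gives $\phi\le0$. If $M<0$, then $\tau=1$, and (12) gives $\phi\ge0$. Both cases are contradictory, so $M=0$. If $s_i=0$, then (12) gives $0\le\phi_i\le M$. Hence every $\phi_i$ vanishes, and (13) yields $P_i(s_i,\tau)=Q_i(s_i,\tau)=0$. In other words,
$$\omega_i(s_i)g_i(x)\ge\min\{1,s_i+\tau\ell_i(x)\}\qquad\forall x\in C,\ \forall i\in I. \tag{14}$$

Extend $s$ by zero outside $I$, and fix $x\in C$. If $s_i+\tau\ell_i(x)\ge1$ for some $i\in I$, then the $i$-th term in (10) is at least $1$, and the others are nonnegative. Otherwise we add the inequalities (14) and use (11). $\square$

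### 4.2. The multipliers cannot be lowered

**Example 4.2.** Fix $s\in\Sigma$ and let $I$ be its support. Choose affinely independent points $v_i\in\mathbb R^n$, $i\in I$, and let $C$ be their convex hull. Extend the barycentric coordinates of $C$ to affine functions $\xi_i$ on $\mathbb R^n$. Define
$$g_i\doteq p_{d_i,s_i}\circ\xi_i\quad(i\in I),\qquad g_i\doteq0\quad(i\notin I).$$
This system is admissible. Every $x\in C$ satisfies $\xi_i(x)\ge s_i$ for some $i\in I$. Therefore
$$\max_{i\in I}\frac{g_i}{\omega_{d_i}(s_i)}\ge1\ \text{ on }C,\qquad F(v_i)=e_i\quad(i\in I), \tag{15}$$
where $e_0,\dots,e_m$ are the unit vectors of $\mathbb R^{1+m}$.

For odd $d_i$, the polynomial $g_i$ is quasiconvex on $\mathbb R^n$ and belongs to $\mathcal C$. For even $d_i$, the same holds after replacing $p_{d_i,s_i}(\theta)$ by $\theta$ outside $[0,1]$, which changes nothing on $C$. Finally, $R_0=\{0\}$ because $C$ is compact. $\square$

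**Theorem 4.3.** *For a set $\Lambda\subseteq\mathbb R_+^{1+m}$, the following assertions are equivalent:*

(a) *for every admissible system with $\max_ig_i\ge1$ on $C$, some $\lambda\in\Lambda$ satisfies $\sum_i\lambda_ig_i\ge1$ on $C$;*

(b) *for every $s\in\Sigma$, some $\lambda\in\Lambda$ satisfies $\lambda_i\ge\omega_{d_i}(s_i)$ for all $i\in J_0$.*

**Proof.** (b) $\Rightarrow$ (a): Combine Proposition 3.3 and Theorem 4.1.

(a) $\Rightarrow$ (b): In Example 4.2, divide $g_i$ by $\omega_{d_i}(s_i)$ for $i\in I$. By (15), assertion (a) applies. Evaluation at $v_i$ gives $\lambda_i\ge\omega_{d_i}(s_i)$ for $i\in I$. For $i\notin I$ there is nothing to prove. $\square$

## 5. Nonconvexity of the image and the duality gap

We now describe all positive diagonal dilations that compensate for the nonconvexity of $\mathcal F$.

**Theorem 5.1.** *Let $\alpha_0,\dots,\alpha_m>0$ and $T\doteq\operatorname{diag}(\alpha_0,\dots,\alpha_m)$. The following assertions are equivalent:*

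(a) *$\displaystyle\sum_{i\in J_0}\omega_{d_i}(s_i)/\alpha_i\le1$ for all $s\in\Sigma$;*

(b) *$T(\overline{\operatorname{co}}\,\mathcal F)\subseteq\overline{\mathcal F}$ for every admissible system;*

(c) *for every admissible system with $\mathcal F$ closed, and every $b\in\mathbb R_+^m$,*
$$\psi(\alpha_1b_1,\dots,\alpha_mb_m)\le\alpha_0\,\nu(b).$$

**Proof.** (a) $\Rightarrow$ (b): Let $a\in\overline{\operatorname{co}}\,\mathcal F$ and $\delta>0$. Note that $a\ge0$. Suppose that no $x\in C$ satisfies $g_i(x)<\alpha_i(a_i+\delta)$ for all $i$. Theorem 4.1 then gives $s\in\Sigma$ such that
$$\sum_{i\in J_0}\frac{\omega_{d_i}(s_i)}{\alpha_i}\,\frac{y_i}{a_i+\delta}\ge1$$
for all $y\in F(C)$, and hence for all $y\in\overline{\operatorname{co}}\,\mathcal F$. At $y=a$ this contradicts (a). Letting $\delta\to0$, we get $Ta\in\overline{\mathcal F}$.

(b) $\Rightarrow$ (c): If $\nu(b)<+\infty$, then $T(\nu(b),b)\in\mathcal F$ by (3), which gives the inequality.

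(c) $\Rightarrow$ (a): Suppose that $\Gamma\doteq\sum_i\omega_{d_i}(s_i)/\alpha_i>1$ for some $s\in\Sigma$. Take the system of Example 4.2, and set $a_i\doteq\omega_{d_i}(s_i)/(\alpha_i\Gamma)$ and $b\doteq(a_1,\dots,a_m)$. By (15), $a\in\operatorname{co}F(C)$, so $\nu(b)\le a_0$. By (c) and compactness, some $x\in C$ satisfies $g_i(x)\le\omega_{d_i}(s_i)/\Gamma$ for all $i$. This contradicts (15). $\square$

Since $F(C)\subseteq\mathbb R_+^{1+m}$, the set $\mathcal F$ is closed whenever $F(C)$ is. Thus (c) applies when $C$ is compact, and also under the assumptions of [6, Theorem 5.2(b)].

**Corollary 5.2.** *Let $d_0=\dots=d_m=d$, $N=\min\{m,n\}+1$, and*
$$\rho\doteq N\,\omega_d(1/N).$$

(a) *$\rho$ is the least positive number such that $\rho\,\overline{\operatorname{co}}\,\mathcal F\subseteq\overline{\mathcal F}$ for every admissible system.*

(b) *For every admissible system with $\mathcal F$ closed, and every $b\in\mathbb R_+^m$,*
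$$\rho^{-1}\psi(\rho b)\le\nu(b)\le\psi(b).$$

(c) *There is an admissible system on a simplex, and a right-hand side $b$ satisfying Slater's condition, for which (b) fails with every smaller positive number in place of $\rho$.*

**Proof.** Each $s\in\Sigma$ has at most $N$ nonzero entries. By concavity, $\sum_i\omega_d(s_i)\le N\omega_d(1/N)$, with equality when $s_0=\dots=s_{N-1}=1/N$. So (a) and (b) follow from Theorem 5.1 and weak duality.

For (c), use Example 4.2 with this $s$, and let $b=(1/N,\dots,1/N)$. The vertex $v_0$ is a Slater point. Averaging over the vertices gives $\nu(b)\le1/N$. If $0<\alpha<\rho$, then (15) gives $\psi(\alpha b)\ge\rho/N>\alpha\nu(b)$. $\square$

By (9), $\rho$ lies between $\frac1{16}\min\{N,\kappa_d\}$ and $\min\{N,\kappa_d\}$. It is always strictly smaller than the factor $N$ in (1).

Because $N\le n+1$, one point can serve infinitely many functions at once.

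**Corollary 5.3.** *Let $\mu$ be a Borel probability measure on a compact convex set $C\subseteq\mathbb R^n$, and let $d\ge1$. There exists $\bar x\in C$ such that*
$$g(\bar x)\le(n+1)\,\omega_d\Big(\frac1{n+1}\Big)\int g\,d\mu$$
*for every polynomial $g$ of degree at most $d$ that is nonnegative and quasiconvex on $C$. No smaller constant works for all $C$ and $\mu$.*

**Proof.** Denote the constant by $\rho$. By Corollary 5.2(a), every finite family of the compact sets $\{x\in C:g(x)\le\rho\int g\,d\mu\}$ has a common point. (Repeat functions, if necessary, so that $m\ge n$.) Hence all of them have a common point. For sharpness, take Example 4.2 with $m=n$ and $s_i=1/(n+1)$, and let $\mu$ be uniform on the vertices. $\square$

For $d=1$ the constant is $1$, and one may take the barycenter. Since $\omega_d(t)\ge1-(1-t)^d$, the constant tends to $n+1$ as $d\to\infty$, which is the constant of Rado's centerpoint theorem [12]. A different polynomial extension of that theorem, using several points and no quasiconvexity, appears in [10].

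With a single constraint, the gap itself is at most a definite fraction of the largest jump of the objective. No sign assumption is needed.

**Proposition 5.4.** *Let $m=1$, let $C$ be compact and convex, and let $g_0,g_1$ be polynomials of degrees at most $d_0,d_1$, quasiconvex on $C$. If $\psi(b)<+\infty$, then*
$$\psi(b)-\nu(b)\le\gamma\,\big(\max_Cg_0-\min_Cg_0\big),\qquad\gamma\doteq\max_{0\le s\le1}\{\omega_{d_0}(s)+\omega_{d_1}(1-s)\}-1.$$
*The constant $\gamma$ is best possible.*

**Proof.** The set $F(C)\subseteq\mathbb R^2$ is compact and connected. By (3) and the Fenchel–Bunt theorem, there are $x,y\in C$ and $\pi\in[0,1]$ with
$$(1-\pi)F(x)+\pi F(y)\le(\nu(b),b).$$
If $F(x)$ and $F(y)$ are comparable, there is no gap. Otherwise we may assume $g_0(x)<g_0(y)$ and $g_1(x)>g_1(y)$. Choose $s$ with $\omega_{d_1}(1-s)=1-\pi$, and put $z=(1-s)x+sy$. Proposition 3.3(b) gives $g_1(z)\le b$ and
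$$g_0(z)-\nu(b)\le(\omega_{d_0}(s)-\pi)(g_0(y)-g_0(x)).$$
This proves the estimate.

For sharpness, take $s\in\,]0,1[$ attaining $\gamma$, which is possible since $\omega_d(t)\ge t$. On $C=[0,1]$, let $g_0(x)=p_{d_0,s}(x)$, $g_1(x)=p_{d_1,1-s}(1-x)$ and $b=\omega_{d_1}(1-s)$. Then $\psi(b)=\omega_{d_0}(s)$, while combining the endpoints gives $\nu(b)\le1-b$. $\square$

**Remark 5.5.** Suppose the polynomials are required to be quasiconvex on all of $\mathbb R^n$, as in [6, Section 5], while nonnegativity is still required only on $C$. Then Theorem 4.3 and the results of this section hold, sharpness included, with every even degree lowered by one in the constants. Indeed, Proposition 3.3(c) gives the estimates, and the examples of odd degree are quasiconvex on $\mathbb R^n$. For instance, the exact factor for two such quartics is $2\omega_3(1/2)=1+\sqrt3/2$.

**Remark 5.6.** None of the three main assumptions can simply be omitted.

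(i) *Polynomiality.* In Example 4.2 with $s_0=\dots=s_{N-1}=1/N$, use $p(\theta)=K\theta/(1+(K-1)\theta)$ on $[0,1]$. The required factor is at least $Np(1/N)$, which tends to $N$ as $K\to\infty$. So (1) is optimal already for linear-fractional functions.

(ii) *Quasiconvexity.* On the unit simplex of $\mathbb R^m$, take $g_0=1-\sum_ix_i^2$ and $g_i=x_i$. Then $(0,1/m,\dots,1/m)\in\operatorname{co}F(C)$, but $g_0$ vanishes only at the vertices. A single quadratic that is not quasiconvex thus forces a factor of at least $m$.

(iii) *Boundedness from below.* For $C=\mathbb R$, $g_0=x^3$ and $g_1=-x$, both functions belong to $\mathcal C$ and $R_0=\{0\}$. Nevertheless $\psi(0)=0$ and $\nu(0)=-\infty$.

## 6. Quasiconvex quadratic constraints

For two quadratic functions and $C=\mathbb R^n$, the set $\mathcal F$ is convex [8, Theorem 4.19]. For nonnegative quadratic functions that are quasiconvex on a convex set, the preceding results take the following form.

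**Proposition 6.1.** *Let $g_0,\dots,g_m$ be quadratic functions, nonnegative and quasiconvex on a nonempty convex set $C\subseteq\mathbb R^n$.*

(a) *If $\max_ig_i\ge1$ on $C$, there are $\lambda_i\in[0,1]$, at most $n+1$ of them nonzero, such that*
$$\sum_{i=0}^m\sqrt{1-\lambda_i}=m,\qquad\sum_{i=0}^m\lambda_ig_i\ge1\ \text{ on }C.$$

(b) *One has $(2-1/N)\,\overline{\operatorname{co}}\,\mathcal F\subseteq\overline{\mathcal F}$, and no smaller positive factor works for all such systems.*

(c) *Let $m=1$ and $\alpha_0,\alpha_1>0$. The inequality $\psi(\alpha_1b)\le\alpha_0\nu(b)$ holds for all such systems with $\mathcal F$ closed, and all $b\ge0$, if and only if*
$$(\alpha_1-1)\,\alpha_0\,(\alpha_0+\alpha_1)\ge\alpha_1^2.$$

**Proof.** Since $\omega_2(s)=1-(1-s)^2$, parts (a) and (b) follow from Theorem 4.1 and Corollary 5.2. For (c), put $r_i=1/\alpha_i$. Then
$$\max_{0\le s\le1}\{r_0(2s-s^2)+r_1(1-s^2)\}=r_1+\frac{r_0^2}{r_0+r_1}.$$
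This is at most $1$ exactly when the stated condition holds, so Theorem 5.1 applies. $\square$

By (c), relaxing the constraint by a factor $1+\eta$ leaves a worst-case factor asymptotic to $\eta^{-1/2}$ in the objective as $\eta\to0$.

For compact $C$ and one constraint, Proposition 5.4 bounds the gap of a feasible quasiconvex quadratic program by half the largest jump of the objective. Our last example shows that one additional linear constraint can make the gap equal to the whole jump.

**Example 6.2.** On the unit simplex $C$ of $\mathbb R^3$, take
$$g_0=x_3,\qquad g_1=x_1-x_2,\qquad g_2=4u-u^2,\quad\text{where }u=2x_2-x_1.$$
Since $u\le2$ on $C$, the function $g_2$ is increasing in $u$, and so it is quasiconvex on $C$. For $b=0$ the constraints read $2x_2\le x_1\le x_2$. Hence $(0,0,1)$ is the only feasible point, and $\psi(0)=1$. The average of $F$ over the other two vertices is $(0,0,-1/2)$, so $\nu(0)=0$. $\square$
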